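# When KL Regularization Forgets: Sharp Retention Laws for Shared Reasoning States

Claude

*Autonomous unpublished manuscript*

## Abstract

KL regularization is the standard safeguard against losing rare chains of thought (CoTs) during reinforcement learning with verifiable rewards (RLVR). It is justified by the Gibbs formula for the optimum, under which no CoT loses more than a constant factor of its probability. That formula fails in the Markov model of reasoning of Bu et al. (2025), where CoTs share states and rewards depend on whole paths. We determine what replaces it.

For rewards in $[0,1]$ and KL coefficient $\beta$, we compute exactly how little probability a CoT of base probability $p$ can keep, over all depths and widths. The answer is of order $p^{\beta/(\beta-1)}$ for $\beta>1$, equals $e^{-e(1-p)/p}$ at $\beta=1$, and is **zero** for $\beta<1$ unless $p$ exceeds an explicit critical value. For small $\beta$, the global optimum can erase a crucial CoT even with one task and three states per layer.

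In contrast, early-stopped natural policy gradient and state-based process rewards retain at least $p^{e^{\lambda}}$ at every strength $\lambda$, and this exponent is optimal. We extend polynomial retention from single CoTs to arbitrary problem instances by proving a level-one inequality for all finite Markov chains, with absolute constants and no mixing assumption.

## 1 Introduction

RLVR raises the accuracy of a single sample, but can lower pass@K for large $K$ (Yue et al., 2025). Building on Kim et al. (2025), Bu et al. (2025) explain this by treating reasoning as a layered Markov chain. Post-training moves probability toward common CoTs, and exploration helps because it keeps the rare CoTs that hard instances need.

Two of their remedies are KL regularization and a process reward model based on Doob's $h$-transform (DPRM). Their guarantee for the first requires a KL coefficient that grows with depth and branching factor. Their guarantee for the second rests on the Gibbs distribution, as does much of the literature. This leaves the main question open:

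*Which exploration methods keep every rare CoT within reach, however long the reasoning is?*

Three phenomena bear on the answer.

**Phenomenon 1: CoTs Share States.** Different solutions, and different tasks, pass through the same intermediate assertions. An update at a shared state affects all of them.

**Phenomenon 2: Correctness Depends on the Route.** Two CoTs with the same endpoints can differ in validity. The Gibbs distribution is then generally not Markov, so the policy cannot represent it.

**Phenomenon 3: The Remedies Look Interchangeable.** A KL penalty often acts like early stopping (Gao et al., 2023). If no states are shared, KL regularization, early-stopped natural gradient and DPRM all give the same distribution.

We show that the first two phenomena break this equivalence:

*A KL anchor protects rare CoTs only above a critical strength. Early stopping and process guidance protect them at every strength.*

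**Our Contributions.** Our guarantees hold for arbitrary path rewards in $[0,1]$, with no dependence on depth, width or the smallest transition probability.

- Sec. 2 sets up the model and characterizes the stationary points of KL-regularized RLVR.
- Sec. 3 gives the exact retention law, which has a phase transition at $\beta=1$, and exhibits forgetting within a single task. It then proves that a constant-strength anchor, or no anchor with early stopping, preserves every instance up to a polynomial.
- Sec. 4 proves that DPRM also preserves every instance up to a polynomial, although it does not sample the Gibbs distribution.

| Method, at strength $\lambda=1/\beta$ | Exact worst case for a CoT of base probability $p$ |
|---|---|
| Any of the three, no shared states | $p/(p+e^\lambda(1-p))$ |
| KL, $\beta>1$ | $\Theta_\beta(p^{\beta/(\beta-1)})$ |
| KL, $\beta=1$ | $e^{-e(1-p)/p}$ |
| KL, $\beta<1$ | $0$ whenever $p/(1-p)\le(\lambda-1)e^\lambda$ |
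| Natural gradient stopped at time $\lambda$ | $p^{e^\lambda}$ |
| DPRM | $p^{e^\lambda}$ |

App. A discusses further related work. Complete proofs are in Apps. B–E.

**Remark on Scope.** These are worst-case results for tabular Markov policies with population rewards. They do not say how often such forgetting occurs in large language models.

## 2 Multi-task Reasoning with Shared States

### 2.1 CoTs as Layered Markov Chains

**Definition 2.1 (Model).** Let $S_1,\dots,S_L$ be disjoint finite layers. The *base model* $\pi_0$ is a Markov law on paths $o=(o_1,\dots,o_L)$, with $o_l\in S_l$, under which every state has positive probability. Its first marginal $w$ is the distribution of *questions*.

- An *edge* is a transition of positive base probability, and a *CoT* is a path of edges.
- A *policy* is a Markov law on CoTs with first marginal $w$. It is a *softmax policy* if every edge has positive probability.
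- The *reward* is any function $R$ from CoTs to $[0,1]$.

An instance of question $q$ has a set $B$ of correct CoTs, all starting at $q$. The reward $R(o)$ is the fraction of instances of $o_1$ that $o$ solves. The pass rate of the instance is $\pi(B\mid q)=\pi(B)/w(q)$, and its pass@K is $1-(1-\pi(B\mid q))^K$. An untargeted task is represented by a question with reward zero and arbitrarily small weight.

**Why this generality?** This is the multi-task model of Bu et al. (2025), without their two-scale condition on transition probabilities and their assumptions on correctness. Although that model is called tree-structured, its paths merge, and merging is how its tasks interact. We reserve the word *tree* for the case in which each state has a single history.

### 2.2 The Regularized Objective

Write $\lambda=1/\beta$. KL-regularized RLVR maximizes
$$F(\pi)=\lambda\,\mathbb E_\pi R-\mathrm{KL}(\pi\|\pi_0).$$
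A softmax policy is *stationary* if the gradient of $F$ in its logits vanishes. Define the advantage of an edge and the accumulated advantage of a CoT by
$$A(s,s')=\mathbb E_\pi[R\mid s,s']-\mathbb E_\pi[R\mid s],\qquad \Gamma(o)=\sum_{l<L}A(o_l,o_{l+1}).$$
Here conditioning on a state means that the CoT visits it. Let $D(s)\ge0$ be the KL divergence from $\pi_0$ of the continuation after $s$ under $\pi$. Thus $D=0$ on $S_L$.

**Lemma 2.2 (Stationarity).** Every maximizer of $F$ is a stationary softmax policy. A softmax policy is stationary if and only if, on every edge,
$$\log\frac{\pi(s'\mid s)}{\pi_0(s'\mid s)}=\lambda A(s,s')+D(s)-D(s').\tag{1}$$

Summing (1) along a CoT gives
$$\log\frac{\pi(o)}{\pi_0(o)}=\lambda\Gamma(o)+D(o_1).\tag{2}$$
On a tree, $\Gamma$ telescopes to $R(o)-\mathbb E_\pi[R\mid o_1]$, and (2) is the Gibbs formula. With shared states, $\Gamma$ can be of order $L$.

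## 3 Forgetting in KL-Regularized RLVR: Challenge and Solutions

For $p\in(0,1)$, define
$$\Phi_\lambda(p)=\begin{cases}
\big[1+(1-\lambda)e^\lambda\frac{1-p}{p}\big]^{-1/(1-\lambda)},&\lambda<1,\\[3pt]
\exp\big(-e\,\frac{1-p}{p}\big),&\lambda=1,\\[3pt]
\big[1-(\lambda-1)e^\lambda\frac{1-p}{p}\big]_+^{1/(\lambda-1)},&\lambda>1.
\end{cases}$$

**Theorem 3.1 (Exact Retention Law).** Fix $\lambda>0$ and $p\in(0,1)$.

1. In every model, every stationary policy satisfies $\pi(o\mid o_1)\ge\Phi_\lambda(p)$ for every CoT with $\pi_0(o\mid o_1)\ge p$.
2. For every $\epsilon>0$, some model with $0/1$ rewards has a CoT with $\pi_0(o\mid o_1)\ge p$ for which *every* stationary policy satisfies $\pi(o\mid o_1)\le\Phi_\lambda(p)+\epsilon$.

For example, at $\beta=0.1$ a CoT that the base model produces with probability $0.99999$ can be made arbitrarily unlikely.

***Sketch of Proof.*** Suppose a task learns to leave the CoT $o$ at a late state. This raises $D$ there, so by (1) the policy avoids that state. A second task then leaves $o$ one step earlier, even along a much rarer edge, which raises $D$ again. The penalty therefore drives the forgetting. Tracking this feedback gives
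$$\int_{\pi(o\mid o_1)}^1z^{\lambda-2}\,dz\le e^\lambda\,\frac{1-p}{p}.\tag{3}$$
The integral diverges at zero exactly when $\lambda\le1$.

The CoT erased in part 2 belongs to an untargeted task. The same can happen to the hard instances of the task being trained.

**Theorem 3.2 (Forgetting Within One Task).** Let $r\in[0,1)$ satisfy $\lambda(1-r)\ge8$, and let $T\ge2$ be even. There is a model with one question, depth $T+3$ and at most three states per layer, in which a fraction $r$ of the instances is solved only by one CoT $o^{\rm hard}$, and
$$\pi_0(o^{\rm hard})\ge e^{-\lambda r}/9,\qquad\text{but}\qquad \pi(o^{\rm hard})\le2^{-T}\ \text{ for every maximizer }\pi\text{ of }F.$$

At $\beta=0.1$ and $r=0.2$, a fifth of the instances go from a pass rate of at least $1.5\%$ to an exponentially small one.

***Sketch of Proof.*** The hard CoT runs along a corridor that each easy CoT touches once. We compare a maximizer with policies that remove all through traffic from a middle segment. An induction from both ends shows that each corridor step has probability at most $1/2$.

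**Solution 1: An Anchor of Constant Strength.** An instance may have exponentially many correct CoTs, each exponentially unlikely. A bound for single CoTs then says little about its pass rate. For a nonempty set $B$ of CoTs, define the shifted surprisal
$$\sigma_\pi(B)=\tfrac1{36}+\log\frac1{\pi(B)}.$$
A bound $\sigma_\pi(B)\le C\sigma_{\pi_0}(B)$ means $\pi(B)\ge e^{-C/36}\pi_0(B)^C$. The sampling budget needed for the instance is then polynomial in its old budget and in $1/w(q)$.

**Theorem 3.3 (A Constant Coefficient Suffices).** If $\beta>6$, then $F$ has exactly one stationary policy $\pi$. For every nonempty $B$,
$$\sigma_\pi(B)\le\frac{\beta}{\beta-6}\,\sigma_{\pi_0}(B).$$

***Sketch of Proof.*** By (2), we must control $\Gamma$ on rare events. The following inequality does so, and is our main technical result.

**Proposition 3.4 (Level-One Inequality for Markov Chains).** For every softmax policy $\pi$, every reward $R\in[0,1]$ and every probability law $\nu$ on CoTs,
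$$|\mathbb E_\nu\Gamma|\le6\,\mathrm{KL}(\nu\|\pi)+\tfrac16.$$

Its proof writes the marginal density ratios $\nu(o_l)/\pi(o_l)$ in terms of a forward and a backward martingale. Relative entropy controls both. Uniqueness in Thm. 3.3 holds because $F$ turns out to be strictly concave in the edge marginals.

The proposition also shows that the transition for whole instances is abrupt.

**Corollary 3.5 (Dichotomy).** There is an absolute constant $\beta^*\in[1/8,6]$ with the following properties.

1. If $\beta>\beta^*$, there are $c,C>0$ such that $\pi(B)\ge c\,\pi_0(B)^C$ for all models, stationary policies and sets $B$.
2. If $\beta<\beta^*$, then for every $\epsilon>0$ some one-question model has a stationary policy and a set with $\pi_0(B)\ge1-\epsilon$ and $\pi(B)\le\epsilon$.

**Solution 2: Early Stopping Without an Anchor.** A coefficient $\beta>6$ permits little learning. For larger gains, consider the natural policy gradient flow (Kakade, 2001), started at the base model:
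$$\frac{d}{dt}\log\pi_t(s'\mid s)=A_t(s,s').\tag{4}$$
Here $A_t$ is the advantage under $\pi_t$ of a reward $R_t\in[0,1]$ that is piecewise continuous in $t$. This allows easy instances to be rejected or down-weighted during training. On a tree with fixed reward, $\pi_t$ is the KL optimum for $\lambda=t$.

**Theorem 3.6 (Early Stopping Preserves Every Instance).** For every $t\ge0$, every CoT $o$ and every nonempty $B$,
$$\pi_t(o\mid o_1)\ge\pi_0(o\mid o_1)^{e^t},\qquad e^{-6t}\le\frac{\sigma_{\pi_t}(B)}{\sigma_{\pi_0}(B)}\le e^{6t}.$$

Resetting the reference model, as in Liu et al. (2025), has a similar guarantee. By Thm. 3.3, $n$ rounds at $\beta>6$ multiply $\sigma(B)$ by at most $(1-6/\beta)^{-n}$. A single round at coefficient $\beta/n$ gives the same policy on a tree, but has no such guarantee once $\beta/n\le1/8$.

**Proposition 3.7 (Optimality and Separation).**

1. Fix $C>1$ and $p\in(0,1)$. There is a sequence of models, each with a set of target questions and a CoT $o^*$ with $\pi_0(o^*\mid o_1^*)=p$, with two properties. *Every* policy that multiplies all target pass rates by at least $C$ has $\pi(o^*\mid o^*_1)\le p^C$. The flow at time $\log C$ multiplies them by $C+o(1)$ and retains $p^C+o(1)$.
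2. Fix $\beta<1$. There is a sequence of models in which the KL optimum and the flow at time $1/\beta$ have the same limiting accuracy, strictly above that of the base model. Some CoT, conditioned on its question, has probability tending to zero under the former and bounded away from zero under the latter.

## 4 State-Based Inference Scaling: Challenge and Solution

DPRM scores a state by $h(s)=\mathbb E_{\pi_0}[e^{\lambda R}\mid s]$ and samples from
$$\pi^h(s'\mid s)\propto\pi_0(s'\mid s)\,h(s').$$
If the model is a tree, or $R$ depends only on $o_L$, then $h$ is harmonic and $\pi^h$ is the Gibbs distribution. Otherwise $h$ need not be harmonic, because its value at $s'$ includes CoTs that never visited $s$. The preservation argument of Bu et al. (2025) then does not apply.

**Solution: A Direct Guarantee.** Preservation still holds, at every strength.

**Theorem 4.1 (DPRM Preserves Every Instance).** For every $\lambda>0$:

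1. Every CoT satisfies $\pi^h(o\mid o_1)\ge\pi_0(o\mid o_1)^{e^\lambda}$. This is sharp for each base probability in $(0,1)$.
2. Every nonempty $B$, with $\kappa=\log(1/\pi_0(B))$, satisfies
$$\log\frac1{\pi^h(B)}\le2\kappa+8(e^\lambda-1)^2(1+10\kappa).$$

***Sketch of Proof.*** The scores are computed once from the base model, so the feedback in Thm. 3.1 is absent. The loss on $B$ is bounded by the quadratic variation of $h$ along CoTs in $B$. The maximal inequality behind Prop. 3.4 controls this variation.

## 5 A Worked Example

Take the model of App. B.3 with $\lambda=5$, $x=0.1$ and $n=10$ target questions, in the limit $W\to\infty$. The entries below are evaluations of the formulas in the appendix, not simulations.

| Policy | Training accuracy | Probability of the untargeted CoT |
|---|---|---|
| Base model | 0.057 | 0.936 |
| Gibbs distribution (not Markov) | 0.900 | 0.936 |
| KL optimum, $\beta=0.2$ | 0.900 | $10^{-10}$ |
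| Natural gradient, $t=5$ | 0.900 | 0.046 |
| DPRM, $\lambda=5$ | 0.900 | 0.085 |

**Findings.** The three methods reach the same accuracy. Each additional target question divides the KL entry by ten and leaves the other entries unchanged at this precision.

## 6 Conclusion, Limitations, and Future Work

When reasoning states are shared, three remedies that agree on trees behave differently. KL regularization loses its guarantee below a critical coefficient, while early stopping and process guidance always keep a polynomial one.

The laws for single CoTs are exact. For whole instances we locate $\beta^*$ only within $[1/8,6]$, and we do not claim that the exponents are optimal. The counterexamples use traffic whose magnitude varies geometrically along a CoT, and they do not satisfy the extra distributional assumptions of Bu et al. (2025). Determining $\beta^*$, and treating sampled gradients and neural policies, remain open.

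## A Additional Related Work

**KL Regularization and Diversity.** The Gibbs solution goes back to Csiszár (1975); see Korbak et al. (2022) for language models. GX-Chen et al. (2025) and Lee et al. (2026) study the lack of diversity of that solution, which nevertheless keeps an $e^{-\lambda}$ fraction of every CoT's probability. It is well known that reverse KL can drop modes in a restricted family (Minka, 2005). In our setting the family contains the base model and the reward is bounded, and we determine exactly how much a CoT can lose.

**Forgetting.** Shenfeld et al. (2025) find that KL divergence on the new task predicts forgetting. Luo et al. (2026) bound the change in an old task's reward by a KL divergence on that task. Additive bounds of this kind do not protect rare events, since deleting an event of small probability $p$ costs only about $p$ nats.

**Regularized Markov Policies.** For Markov rewards, the objective is concave in occupancy measures (Neu et al., 2017), and its optimizers trace the natural gradient flow (Müller and Cayci, 2024). Path rewards make ours a problem with aliased states, as in Singh et al. (1994). Tang and Munos (2025) observe that token-level KL losses omit the effect of a step on later divergence. The step-wise rule of Bu et al. (2025) likewise lacks the term $D(s')$ in (1). Our proof of Thm. 4.1(1) also gives its lower bound for any rule $\pi\propto\pi_0e^{\lambda A}$, so this term is what causes the transition in Thm. 3.1.

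**Techniques.** Prop. 3.4 is an analogue of the level-one inequality on the cube (Talagrand, 1996) and of bounds for Hoeffding projections on product spaces (Bourgain, 1980). Standard concentration bounds for Markov chains need a spectral gap or similar condition (Fan et al., 2018). The forward–backward decomposition is due to Lyons and Zheng (1988), and Kipnis and Varadhan (1986) prove a related maximal inequality for reversible chains. The double use of Doob's inequality in App. C.2 is Rota's (1962). The arguments in App. E are classical (Garsia, 1973). The fan in App. B.3 resembles the graphs of Kleinberg and Oren (2014) for time-inconsistent planning.

## B Details and Proofs of Forgetting Under KL Regularization

### B.1 Proof of Lemma 2.2

Write
$$F(\pi)=\lambda\mathbb E_\pi R-\sum_s\pi(s)\,\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi_0(\cdot\mid s)\big).$$
This is continuous in the kernel, so a maximizer exists. Suppose a maximizer visits $s$ but gives an edge $(s,s')$ probability zero. Moving mass $\epsilon$ to that edge changes $F$ by $\pi(s)\epsilon\log(1/\epsilon)+O(\epsilon)$, which is positive for small $\epsilon$. Hence all edges out of visited states have positive probability. By induction on layers, all states are visited.

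For a function $X$ of the path, put $A^X(s,s')=\mathbb E_\pi[X\mid s,s']-\mathbb E_\pi[X\mid s]$, and let $g=\log(\pi/\pi_0)$. By the score-function identity, the derivative of $F$ in the logit of $(s,s')$ is $\pi(s,s')(\lambda A-A^g)(s,s')$.

The function $g$ is a sum over edges. By the Markov property, the terms before $s$ cancel in $A^g$, which leaves
$$A^g(s,s')=\log\frac{\pi(s'\mid s)}{\pi_0(s'\mid s)}+D(s')-D(s).\qquad\square$$

### B.2 Proof of Theorem 3.1(1)

Fix $o$, and write
$$a_l=\pi_0(o_{l+1}\mid o_l),\quad x_l=\pi(o_{l+1}\mid o_l),\quad y_l=1-x_l,\quad D_l=D(o_l),$$
$$P_l=\prod_{k\ge l}a_k,\qquad X_l=\prod_{k\ge l}x_k,\qquad N_l=e^{-D_l}/P_l.$$
Thus $P_L=X_L=N_L=1$.

Suppose $a_l<1$. Let $\Delta_l\le1$ be the mean reward of CoTs that leave $o_l$ by another edge, minus the mean reward of those that use $(o_l,o_{l+1})$. The edge $(o_l,o_{l+1})$ has advantage $-y_l\Delta_l$. The other edges have $\pi$-average advantage $x_l\Delta_l$.

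Equation (1) on $(o_l,o_{l+1})$ gives
$$N_l\ge N_{l+1}\,e^{-\lambda y_l}/x_l.\tag{5}$$
Next average (1) over the other edges. The log-sum inequality and $D\ge0$ give
$$\log\frac{y_l}{1-a_l}\le\lambda x_l+D_l.$$
Combining this with (5),
$$\frac1{P_l}-\frac1{P_{l+1}}=\frac{1-a_l}{P_l}\ge y_le^{-\lambda x_l}N_l\ge e^{-\lambda}\frac{y_l}{x_l}N_{l+1}.\tag{6}$$
If $a_l=1$, then $x_l=1$ and $D_l=D_{l+1}$, so (5) and (6) still hold.

Since $e^{-y_l}\ge x_l$, (5) implies $N_{l+1}\ge X_{l+1}^{\lambda-1}$. Therefore
$$\int_{X_l}^{X_{l+1}}z^{\lambda-2}dz\le X_{l+1}^{\lambda}\Big(\frac1{X_l}-\frac1{X_{l+1}}\Big)=X_{l+1}^{\lambda-1}\frac{y_l}{x_l}\le e^\lambda\Big(\frac1{P_l}-\frac1{P_{l+1}}\Big).$$
Summing over $l$ and using $P_1\ge p$ proves (3). Evaluating the integral gives $X_1\ge\Phi_\lambda(p)$. $\square$

### B.3 The Fan, and Proof of Theorem 3.1(2)

**Construction.** Fix $a_1,\dots,a_n\in(0,1)$ and $W>1$. The *fan* has questions $q_0,\dots,q_n$ with $w(q_j)\propto W^j$. It has corridor states $c_1,\dots,c_{n+1}$, with $c_j$ in layer $j+1$.

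- The question $q_0$ leads to $c_1$. For $j\ge1$, $q_j$ leads to $c_j$ along a private deterministic path.
- From $c_j$ with $j\le n$, the base model continues to $c_{j+1}$ with probability $a_j$. Otherwise it *exits* along a private deterministic path to the last layer.
- The reward is $1$ if the CoT starts at some $q_j$ with $j\ge1$ and exits at $c_j$. Otherwise it is $0$.

Let $o^*=(q_0,c_1,\dots,c_{n+1})$. A policy is specified by its exit probabilities $y_j=1-x_j$, and $y_j$ is the pass rate of $q_j$.

Every CoT using the edge $(c_j,c_{j+1})$ has reward $0$. Under any softmax policy, the CoTs exiting at $c_j$ have mean reward
$$\Delta_j=\pi(q_j\mid c_j)\in[1-1/W,\,1].\tag{7}$$
Since $D=0$ on exit paths, (1) gives
$$\frac{y_j}{x_j}=\frac{1-a_j}{a_j}e^{\lambda\Delta_j+D_{j+1}},\qquad D_j=D_{j+1}+\log\frac{x_j}{a_j}+\lambda y_j\Delta_j,\tag{8}$$
where $D_j=D(c_j)$ and $D_{n+1}=0$. This backward recursion is continuous in $(\Delta_j)$. Hence, as $W\to\infty$, all stationary policies converge uniformly to its solution with $\Delta\equiv1$.

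**Choice of base model.** Fix $x\in(0,1)$, and put $y=1-x$ and $\tau=e^{-\lambda y}/x$. Define
$$P_{n+1}=1,\qquad\frac1{P_j}=\frac1{P_{j+1}}+e^{-\lambda}\frac yx\,\tau^{n-j},\qquad a_j=\frac{P_j}{P_{j+1}}.\tag{9}$$
Substitution shows that (8) with $\Delta\equiv1$ is solved by $x_j=x$ and $e^{-D_j}=P_j\tau^{n+1-j}$. So $\pi_0(o^*\mid q_0)=P_1$, while $\pi(o^*\mid q_0)\to x^n$.

Now take any $X\in(\Phi_\lambda(p),1)$, and set $u=\log(1/X)$ and $x=e^{-u/n}$. Then $y/x=u/n+O(n^{-2})$ and $\log\tau=(1-\lambda)u/n+O(n^{-2})$. As $n\to\infty$,
$$e^\lambda\Big(\frac1{P_1}-1\Big)=\frac yx\sum_{k=0}^{n-1}\tau^k\ \longrightarrow\ \int_0^ue^{(1-\lambda)v}dv=\int_X^1z^{\lambda-2}dz<e^\lambda\frac{1-p}p.$$
Thus $P_1>p$ for large $n$. Choose $X$ close to $\Phi_\lambda(p)$, then $n$ large, then $W$ large. $\square$

### B.4 Proof of Theorem 3.2

**Construction.** There are three lanes:
$$\mathsf{in}_0\to\dots\to\mathsf{in}_{T-1},\qquad c_0\to\dots\to c_{T+1},\qquad\mathsf{out}_2\to\dots\to\mathsf{out}_{T+1}.$$
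States with index $l$ lie in layer $l+2$. The question leads to $\mathsf{in}_0$ and to $c_0$. For $1\le l\le T$, add the edges $\mathsf{in}_{l-1}\to c_l$ and $c_l\to\mathsf{out}_{l+1}$.

A CoT is determined by the indices $(i,j)$ of its first and last corridor states, where $0\le i\le T$ and $\max(i,1)\le j\le T+1$.

A law is Markov exactly when past and future are conditionally independent given each state. At states other than $c_1,\dots,c_T$, either the past or the future is deterministic. So a nonzero measure on CoTs is a multiple of a policy if and only if its restriction to each rectangle $\{i\le l\le j\}$, $1\le l\le T$, is a product measure. Call such a measure Markov.

Put $v_l=2^{-\min(l,\,T+1-l)}$, and define
$$\pi_0(i,j)=Z^{-1}v_iv_j\,e^{-\lambda r\mathbf 1\{i=0\}}.$$
This law is Markov, and $Z\le3\cdot3$. A fraction $1-r$ of the instances is solved exactly by the diagonal CoTs $(l,l)$. The rest are solved only by $o^{\rm hard}=(0,T+1)$. Thus $\pi_0(o^{\rm hard})\ge e^{-\lambda r}/9$.

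**Removing the normalization.** Let $G=Z\pi_0e^{\lambda R}$ and $\Lambda=\lambda(1-r)\ge8$. Then $G(l,l)=e^\Lambda v_l^2$, and $G(i,j)\le v_iv_j$ for $i<j$. For a finite measure $\mu$, set
$$\Psi(\mu)=\sum_o\mu(o)\Big(1+\log\frac{G(o)}{\mu(o)}\Big).$$
For any policy, $\max_{z>0}\Psi(z\pi)=Ze^{F(\pi)}$. So if $\pi$ maximizes $F$, some multiple $\mu$ of $\pi$ maximizes $\Psi$ among Markov measures.

Let $\alpha_l$ and $\gamma_l$ be the laws of $i$ and $j$ under $\pi$, given a visit to $c_l$. Define effective weights by
$$\log U_l=\sum_i\alpha_l(i)\log\frac{v_i}{\alpha_l(i)},\qquad\log V_l=\sum_j\gamma_l(j)\log\frac{v_j}{\gamma_l(j)}.$$

**Induction.** For $k=1,\dots,T/2$, write $k'=T+1-k$ and $I=\{k,\dots,k'\}$. The induction hypothesis is
$$U_{k-1}\le16v_k,\qquad V_{k'+1}\le16v_k.\tag{10}$$
It holds for $k=1$, because $U_0=V_{T+1}=1$.

Form $\mu'$ from $\mu$ by deleting all CoTs that visit some $c_l$ with $l\in I$, and then giving $(l,l)$ mass $G(l,l)$ for each $l\in I$. On each rectangle, $\mu'$ is either a single atom or the restriction of $\mu$ to a subrectangle. Hence $\mu'$ is Markov, and $\Psi(\mu')\le\Psi(\mu)$.

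Let $O$ be the set of deleted CoTs with $i<j$, let $m=\mu(O)$, and let $z_l=\mu(l,l)/G(l,l)$. The last inequality gives
$$\sum_{l\in I}e^\Lambda v_l^2\,(1-z_l+z_l\log z_l)\le\sum_{(i,j)\in O}\mu(i,j)\Big(1+\log\frac{v_iv_j}{\mu(i,j)}\Big).\tag{11}$$

On the right, merge all $i<k$ into one index and all $j>k'$ into another. By the Markov property, within any resulting class a merged $i$ has law $\alpha_{k-1}$, a merged $j$ has law $\gamma_{k'+1}$, and the two are independent. The sum is therefore unchanged if the merged indices receive weights $U_{k-1}$ and $V_{k'+1}$.

Since $\sum_{l\in I}v_l\le4v_k$, (10) bounds the total weight of all classes by $400v_k^2$. By the log-sum inequality, the right side of (11) is at most
$$m\Big(1+\log\frac{400v_k^2}{m}\Big)\le400v_k^2.$$
Every term on the left of (11) is nonnegative. This has two consequences:

- $m\le400e\,v_k^2<1088v_k^2$.
- For $l\in\{k,k'\}$, we have $1-z_l+z_l\log z_l\le400e^{-8}<(1-\log2)/2$. Hence $z_l>1/2$ and $\mu(l,l)>1490v_k^2$.

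Every other CoT through $c_l$ lies in $O$. So, for $l\in\{k,k'\}$,
$$\pi\big((l,l)\mid c_l\big)>1/2.\tag{12}$$

In particular, $\alpha_k=(1-\theta)\delta_k+\theta\alpha_{k-1}$ with $\theta<1/2$. The binary entropy of $\theta$ is at most $\log2$, so
$$\log U_k\le\log2+(1-\theta)\log v_k+\theta\log(16v_k)\le\log(8v_k).$$
Symmetrically, $V_{k'}\le8v_k$. For $k<T/2$ we have $8v_k=16v_{k+1}$, which completes the induction.

Thus (12) holds for all $1\le l\le T$. Each $\pi(c_{l+1}\mid c_l)$ is below $1/2$, and $\pi(o^{\rm hard})\le2^{-T}$. $\square$

## C Details and Proofs of Retention in Finetuning

### C.1 Proof of Proposition 3.4

Unmarked expectations are under $\pi$. Put $\kappa=\mathrm{KL}(\nu\|\pi)$ and
$$\rho_l=\frac{\nu(o_l)}{\pi(o_l)},\qquad\eta_l=\frac{\nu(o_l,o_{l+1})}{\pi(o_l,o_{l+1})},\qquad m=\mathbb E\max_l\rho_l.$$

**Step 1: Entropy controls both time directions.** Let $\bar\nu$ be the Markov law with the same edge marginals as $\nu$. On the support of $\nu$,
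$$\frac{\bar\nu}{\pi}=\rho_1\prod_{l<L}\frac{\eta_l}{\rho_l}=\rho_L\prod_{l<L}\frac{\eta_l}{\rho_{l+1}}.$$
We have $\mathbb E_\nu\log(\bar\nu/\pi)=\kappa-\mathrm{KL}(\nu\|\bar\nu)\le\kappa$, and $\mathbb E_\nu\log\rho_l\ge0$ for each $l$. Hence both $\sum_l\mathbb E[\eta_l\log(\eta_l/\rho_l)]$ and $\sum_l\mathbb E[\eta_l\log(\eta_l/\rho_{l+1})]$ are at most $\kappa$.

Now use $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and $\mathbb E\eta_l=\mathbb E\rho_l=1$. This yields
$$\sum_l\mathbb E(\sqrt{\eta_l}-\sqrt{\rho_l})^2\le\kappa,\qquad\sum_l\mathbb E(\sqrt{\eta_l}-\sqrt{\rho_{l+1}})^2\le\kappa.\tag{13}$$

**Step 2: The forward martingale.** Let $M_n=\sum_{l<n}(\eta_l-\rho_l)$. This is a martingale, since $\mathbb E[\eta_l\mid o_{1:l}]=\rho_l$.

Set $\zeta_l=\sqrt{\eta_l}-\sqrt{\rho_l}$ and $\xi_l=\zeta_l-\mathbb E[\zeta_l\mid o_l]$. The increment $\eta_l-\rho_l=2\sqrt{\rho_l}\,\zeta_l+\zeta_l^2$ has conditional mean zero, so
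$$M_n=2\sum_{l<n}\sqrt{\rho_l}\,\xi_l+\sum_{l<n}\big(\zeta_l^2-\mathbb E[\zeta_l^2\mid o_l]\big).$$
By (13), $\sum\mathbb E\xi_l^2\le\sum\mathbb E\zeta_l^2\le\kappa$. Lemma E.1 then gives
$$\mathbb E\max_nM_n\le2\sqrt{m\kappa}+\kappa,\qquad\mathbb E|M_L|\le2\sqrt{m\kappa}+2\kappa.\tag{14}$$

**Step 3: A maximal inequality.** The time reversal of $\pi$ is Markov. So Step 2 also applies to $\widetilde M_n=\sum_{l\ge n}(\eta_l-\rho_{l+1})$, using the second bound in (13). For every $n$,
$$\rho_n=\rho_1-\widetilde M_1+M_n+\widetilde M_n.$$
Since $\mathbb E\rho_1=1$ and $\mathbb E\widetilde M_1=0$, taking maxima and expectations gives $m\le1+4\sqrt{m\kappa}+2\kappa$. Therefore
$$\sqrt m\le2\sqrt\kappa+\sqrt{1+6\kappa},\qquad\text{and so}\qquad m\le2+20\kappa.\tag{15}$$

**Step 4: Duality.** By the definition of $A$,
$$\mathbb E_\nu\Gamma=\sum_l\mathbb E[R(\eta_l-\rho_l)]=\mathbb E\big[(R-\tfrac12)M_L\big].$$
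From (14) and (15),
$$|\mathbb E_\nu\Gamma|\le\sqrt{m\kappa}+\kappa\le3\kappa+\sqrt{\kappa+6\kappa^2}\le6\kappa+\tfrac16.\qquad\square$$

### C.2 Proof of Theorem 3.3

**Retention.** Let $\pi$ be stationary. Put $\nu=\pi_0(\cdot\mid B)$ and $\kappa=\mathrm{KL}(\nu\|\pi)$. By (2), $D\ge0$ and Prop. 3.4,
$$\kappa\le\log\frac1{\pi_0(B)}-\lambda\mathbb E_\nu\Gamma\le\log\frac1{\pi_0(B)}+6\lambda\Big(\kappa+\frac1{36}\Big).\tag{16}$$
Thus $(1-6\lambda)(\kappa+1/36)\le\sigma_{\pi_0}(B)$. Since $\nu$ is supported on $B$, we have $\log(1/\pi(B))\le\kappa$, and the bound follows.

**Uniqueness.** Softmax policies are smoothly parametrized by their edge marginals $\mu$, through
$$\pi(o)=w(o_1)\prod_{l<L}\frac{\mu(o_l,o_{l+1})}{\mu(o_l)}.$$
These marginals form a relatively open convex set. We show that $F$ is strictly concave on it.

Differentiate along a line with direction $\dot\mu\ne0$, and put
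$$u_l=\frac{\dot\mu(o_l)}{\mu(o_l)},\qquad\xi_l=\frac{\dot\mu(o_l,o_{l+1})}{\mu(o_l,o_{l+1})}-u_l,\qquad H=\sum_l\xi_l.$$
The $\xi_l$ are martingale differences, $H=\dot\pi/\pi$ is not identically zero, and $u_l=\mathbb E[H\mid o_l]$. Direct differentiation gives
$$\mathrm{KL}(\pi\|\pi_0)''=\sum_l\mathbb E\xi_l^2=\mathbb EH^2,\qquad\frac{\ddot\pi}{\pi}=H^2-\sum_l\xi_l^2-2\sum_lu_l\xi_l.$$
The last expression has mean zero. Centering $R$ at $1/2$ and applying Lemma E.1,
$$|(\mathbb E_\pi R)''|\le\mathbb EH^2+\big\|\max_l|u_l|\big\|_2\,\|H\|_2.$$

Let $H_l=\sum_{k<l}\xi_k$ and $H^*=\max_l|H_l|$. By the Markov property, $u_l=\mathbb E[H_l\mid o_{l:L}]$, so $|u_l|\le\mathbb E[H^*\mid o_{l:L}]$. Doob's $L^2$ inequality, applied once in each time direction, gives $\|\max_l|u_l|\|_2\le4\|H\|_2$.

Hence $F''\le(5\lambda-1)\mathbb EH^2<0$. There is at most one stationary policy, and Lemma 2.2 provides one. $\square$

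### C.3 Proof of Corollary 3.5

Let $\beta^*$ be the infimum of the $c>0$ for which $-\mathbb E_\nu\Gamma-c\,\mathrm{KL}(\nu\|\pi)$ is bounded above, uniformly over models, $\pi$ and $\nu$. Prop. 3.4 gives $\beta^*\le6$.

For $\beta>\beta^*$, repeat (16) with some $c\in(\beta^*,\beta)$. This proves part 1. Thm. 3.2 with $r=0$ violates that conclusion at $\beta=1/8$, so $\beta^*\ge1/8$.

For $\beta<\beta^*$, the inequality
$$\log\mathbb E_\pi e^{-\lambda\Gamma}\ge-\lambda\mathbb E_\nu\Gamma-\mathrm{KL}(\nu\|\pi)$$
shows that $Z=\mathbb E_\pi e^{-\lambda\Gamma}$ can be arbitrarily large. Prepending a root state changes $\Gamma$ by at most $1$, so we may assume there is one question.

Take $\pi_0=\pi e^{-\lambda\Gamma}/Z$ as the base model. It is Markov, because $\Gamma$ is a sum over edges. The terms of $\Gamma$ are martingale differences, so $A^\Gamma=A$. By App. B.1, $\pi$ is stationary.

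Finally, $\mathbb E_\pi\Gamma^2=\mathbb E_\pi[R\Gamma]$, so $\mathbb E_\pi\Gamma^2\le1$. For $B=\{\Gamma<-t\}$ we get $\pi(B)\le t^{-2}$ and $\pi_0(B^c)\le e^{\lambda t}/Z$. Take $t$ large, and then $Z$ large. $\square$

### C.4 Proofs of Theorem 3.6 and Proposition 3.7

**Theorem 3.6.** By (4), $\frac d{dt}\log\pi_t(o)=\Gamma_t(o)$. An edge of probability $x$ has $|A_t|\le1-x\le\log(1/x)$. Hence
$$\frac d{dt}\log\frac1{\pi_t(o\mid o_1)}\le\log\frac1{\pi_t(o\mid o_1)}.$$
For a set $B$, we have $\frac d{dt}\log\pi_t(B)=\mathbb E_\nu\Gamma_t$ with $\nu=\pi_t(\cdot\mid B)$. Here $\mathrm{KL}(\nu\|\pi_t)=\log(1/\pi_t(B))$, so Prop. 3.4 gives
$$\Big|\frac d{dt}\sigma_{\pi_t}(B)\Big|\le6\,\sigma_{\pi_t}(B).$$
Grönwall's inequality proves both claims. $\square$

**Proposition 3.7.** On a fan, (4) reads $\frac d{dt}\log(y_j/x_j)=\Delta_j$. By (7), as $W\to\infty$, the flow multiplies the odds of each exit by $e^t$.

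For part 1, take $a_j=a=p^{1/n}$, with $q_1,\dots,q_n$ as the targets. If $y_j\ge C(1-a)$ for all $j$, Bernoulli's inequality gives $x_j\le a^C$. Hence $\pi(o^*\mid q_0)\le p^C$.

At $t=\log C$, the flow has $x_j\to a/(a+C(1-a))$ as $W\to\infty$. As $n\to\infty$, the gain in each pass rate tends to $C$, and $\prod_jx_j\to p^C$.

For part 2, we have $\lambda>1$, so we can fix $x$ close enough to $1$ that $\tau<1$. Use the base model (9). Then $P_1$ is bounded below uniformly in $n$, and the flow at time $\lambda$ retains at least $P_1^{e^\lambda}$. The KL optimum retains $x^n$ in the limit $W\to\infty$.

In that limit the accuracy equals $y_n$. Both methods have $y_n\to y$, while the base model has the smaller odds $e^{-\lambda}y/x$. Let $n\to\infty$, with $W$ growing fast enough. $\square$

## D Details and Proofs of Reward-Based Sampling

Write $C=e^\lambda$, so that $1\le h\le C$.

**Proof of Theorem 4.1(1).** An edge of base probability $a$ has probability at least $a/(a+C(1-a))$ under $\pi^h$. This is at least $a^C$, because $a^{-C}\ge1+C(1/a-1)$. Multiplying along the CoT gives the bound.

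For sharpness, use the fan with $a_j=a=p^{1/n}$. The first exit state after $c_j$ has $h=1+(C-1)\Delta_j$, which tends to $C$ as $W\to\infty$. Also $1\le h(c_{j+1})\le1+(C-1)(1-a)$. As $W,n\to\infty$, all exit odds are therefore multiplied by $C+o(1)$, uniformly in $j$. Hence $\pi^h(o^*\mid q_0)\to p^C$. $\square$

**Proof of Theorem 4.1(2).** Unmarked expectations are under $\pi_0$. Let $\nu=\pi_0(\cdot\mid B)$, so that $\mathrm{KL}(\nu\|\pi_0)=\kappa$. Put $\rho_l=\nu(o_l)/\pi_0(o_l)$ and $h_l=h(o_l)$, and define
$$\chi_l=\frac{h_{l+1}}{\mathbb E[h_{l+1}\mid o_l]},\qquad z_l=\mathbb E[\chi_l^{-1}\mid o_l].$$
Then $\pi^h/\pi_0=\prod_l\chi_l$. The product $\prod_l(\chi_lz_l)^{-1}$ is a probability density with respect to $\pi_0$, so its logarithm has $\nu$-mean at most $\kappa$. Hence
$$\log\frac1{\pi^h(B)}\le\mathrm{KL}(\nu\|\pi^h)=\kappa-\mathbb E_\nu\sum_l\log\chi_l\le2\kappa+\sum_l\mathbb E[\rho_l\log z_l].\tag{17}$$
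Using $\mathbb E[\chi_l\mid o_l]=1$ and $h\ge1$,
$$\log z_l\le z_l-1=\mathbb E\Big[\frac{(\chi_l-1)^2}{\chi_l}\Bigm|o_l\Big]\le\mathrm{Var}(h_{l+1}\mid o_l)\le\mathbb E[(h_{l+1}-h_l)^2\mid o_l].$$

Let $X=e^{\lambda R}$, and consider its forward and backward martingale differences
$$d_l=\mathbb E[X\mid o_{1:l+1}]-\mathbb E[X\mid o_{1:l}],\qquad\tilde d_l=\mathbb E[X\mid o_{l:L}]-\mathbb E[X\mid o_{l+1:L}].$$
The Markov property gives $h_{l+1}-h_l=\mathbb E[d_l-\tilde d_l\mid o_l,o_{l+1}]$. Apply Jensen's inequality, then Lemma E.2 in each time direction, then (15):
$$\sum_l\mathbb E[\rho_l\log z_l]\le2\sum_l\mathbb E[\rho_l(d_l^2+\tilde d_l^{\,2})]\le4(C-1)^2\,\mathbb E\max_l\rho_l\le8(C-1)^2(1+10\kappa).$$
Substituting into (17) completes the proof. $\square$

## E Auxiliary Lemmas

Both lemmas concern a finite probability space with a filtration $(\mathcal F_l)$.

**Lemma E.1.** Let $c_l$ be $\mathcal F_l$-measurable. Let $\xi_l$ be $\mathcal F_{l+1}$-measurable, with $\mathbb E[\xi_l\mid\mathcal F_l]=0$. Put $Y_n=\sum_{l<n}c_l\xi_l$ for $1\le n\le L$. Then both $\mathbb E|Y_L|$ and $\mathbb E\max_nY_n$ are at most
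$$\Big(\mathbb E\max_lc_l^2\Big)^{1/2}\Big(\sum_l\mathbb E\xi_l^2\Big)^{1/2}.$$

*Proof.* Let $Z_n$ be either $-Y_n$ or $\max_{k\le n}Y_k-Y_n$. In both cases $Z_1=0$ and $Z_{n+1}^2\le(Z_n-c_n\xi_n)^2$.

Fix $\epsilon>0$, and set $\omega_0=\epsilon$ and $\omega_n=\epsilon+\max_{k\le n}c_k^2$. This sequence is adapted and nondecreasing, so
$$\mathbb E[Z_{n+1}^2/\omega_n]\le\mathbb E[Z_n^2/\omega_{n-1}]+\mathbb E\xi_n^2.$$
Sum over $n$, apply Cauchy–Schwarz, and let $\epsilon\to0$. This bounds $\mathbb E|Z_L|$ by the stated quantity. In the second case $\mathbb EZ_L=\mathbb E\max_nY_n$, since $\mathbb EY_L=0$. $\square$

**Lemma E.2.** Let $X$ take values in an interval of length $b$. Put $X_k=\mathbb E[X\mid\mathcal F_k]$ and $d_k=X_k-X_{k-1}$. If $r_k\ge0$ is $\mathcal F_k$-measurable for $1\le k\le n$, then
$$\sum_k\mathbb E[r_kd_k^2]\le b^2\,\mathbb E\max_kr_k.$$

*Proof.* Let $r_j^*=\max_{k\le j}r_k$, with $r_0^*=0$. Then
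$$\sum_kr_kd_k^2\le\sum_j(r_j^*-r_{j-1}^*)\sum_{k\ge j}d_k^2.$$
The factor $r_j^*-r_{j-1}^*$ is nonnegative and $\mathcal F_j$-measurable. Moreover,
$$\mathbb E\Big[\sum_{k\ge j}d_k^2\Bigm|\mathcal F_j\Big]=\mathbb E[(X_n-X_{j-1})^2\mid\mathcal F_j]\le b^2.$$
Take expectations and sum over $j$. $\square$
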